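# The Exact Error Floor of Class-Balanced Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-balanced client sampling trains a federated model for the loss that weights all classes equally. The convergence theorem for Fed-CBS (Zhang et al., 2023) needs nearly balanced cohorts and leaves an error floor even when they are perfectly balanced. We determine how much of that floor is unavoidable. Under the same four assumptions, and for every collection of client sizes and label distributions, we find the smallest worst-case floor of any algorithm, including its exact constant. It is computable by convex programming and bisection. FedAvg achieves it with a sampler that allows negative aggregation weights, even with one client per round. We also obtain the sharp threshold for a nontrivial guarantee and the optimal order of the vanishing term. Finally, the label Gram matrix used by Fed-CBS can force a loss proportional to the number of classes, whereas adding a class-normalized Gram matrix limits the loss to a factor of four.

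## 1. Introduction

In federated learning (FL), a server trains a model from the updates of a few clients per round (McMahan et al., 2017). When the labels of those clients are skewed, so is the update. Zhang et al. (2023) measure this skew by the *Quadratic Class-Imbalance Degree* (QCID), the squared distance between a cohort's label distribution and the uniform one. Their sampler, Fed-CBS, favors cohorts with small QCID.

Let there be $B$ classes and write $Q=\mathbb E[\mathrm{QCID}]$. Their main result, Theorem 4.5, states that the class-balanced loss $\tilde F$ satisfies

$$\min_{k\le K}\|\nabla\tilde F(w^{(k)})\|^2\le\frac{5\kappa^2+\gamma^2Q}{1/3-\delta BQ}+O(K^{-1/2}),\qquad\text{provided }\delta BQ<1/3.\tag{1}$$

Here $\delta$ and $\gamma$ bound the dissimilarity between classes, and $\kappa$ bounds the dissimilarity between clients within a class. The term $\gamma^2Q$ should read $B\gamma^2Q$ (Section 2.1), and we compare with this corrected bound.

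We replace the floor in (1) by the best possible one. Our contributions are the following.

- **An exact floor.** We define an explicit quantity $\Phi_*$ that balances class imbalance against distortion within classes. The limiting minimax error is exactly the smaller of $\Phi_*^2$ and the trivial guarantee of the initial model (Theorem 4.7).
- **A sharp threshold and rate.** We characterize when $\Phi_*$ is finite. In the nondegenerate case, the minimax error exceeds the floor by $\Theta((M\tau K)^{-1/2})$, with $M$ clients per round and $\tau$ gradients per client.
- **A better bound for Fed-CBS itself.** Its floor is smaller than the corrected floor in (1), and it needs only $(\delta-1)BQ<1$ (Corollary 4.6).
- **The cost of limited label information.** Every algorithm restricted to the label information of Fed-CBS can lose a factor $\Omega(B)$. One additional Gram matrix reduces the loss to at most $4$ (Theorems 3.1 and 4.8).

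## 2. Preliminary and Related Work

There are $N$ clients and $B\ge2$ classes. Client $n$ has $q_n>0$ samples with label distribution $\alpha_n$. We call $(q_n,\alpha_n)_{n\le N}$ the **label profile**. Put $c_{n,b}=q_n\alpha_{n,b}$ and $C_b=\sum_nc_{n,b}$, and assume $C_b>0$.

Let $F_{n,b}$ be the average loss on the class-$b$ data of client $n$. The local, class-wise and class-balanced losses of Zhang et al. are

$$F_n=\sum_b\alpha_{n,b}F_{n,b},\qquad \tilde F_b=\sum_n\frac{c_{n,b}}{C_b}F_{n,b},\qquad \tilde F=\frac1B\sum_b\tilde F_b .$$

### 2.1 Pitfalls of Minimizing QCID

**Perfect balance can be harmful.** Take two classes and three clients with counts $(1,1)$, $(m,0)$ and $(0,m)$. The first client has loss $\frac12(w-\kappa)^2$ on both classes, and the others have loss $\frac12(w+\kappa/m)^2$. Then $\nabla\tilde F=w$. The first client has zero QCID, but training on it leads to squared gradient $\kappa^2$. Drawing one client in proportion to its size is unbiased, although its expected QCID tends to $1/2$ as $m$ grows.

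**Selection alone can be insufficient.** Take ten classes. Five have loss $\frac12(w-\gamma)^2$ and five have loss $\frac12(w+\gamma)^2$, so $\nabla\tilde F=w$, $\delta=1$ and $\kappa=0$. Client 1 has per-class proportions $0.12$ and $0.08$ on the two groups, and client 2 has $0.14$ and $0.06$. Their minimizers are $0.2\gamma$ and $0.4\gamma$.

With exact gradients and local step at most one, FedAvg never leaves the interval $[0.2\gamma,0.4\gamma]$ once inside it, whichever clients are selected. Yet $2F_1-F_2=\tilde F$, so a negative weight removes the bias.

**The missing factor in (1).** In the last example, let every client be a copy of client 1 and start at $0.2\gamma$. The iterates stay fixed, with squared gradient $0.04\gamma^2$. Since $Q=0.004$, the right side of (1) tends to less than $0.014\gamma^2$. The factor $B$ is lost in the Cauchy–Schwarz estimate of the term $T_3$ in the original proof.

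### 2.2 Related Work

Cho et al. (2020) analyze biased client selection and obtain a non-vanishing term. Fraboni et al. (2021) and Chen and Vikalo (2023) use clustering to improve sampling. Nair et al. (2026) separate label imbalance from within-class heterogeneity in a convergence bound for the pooled loss under full participation.

The closest method is FedPALS (Listo Zec et al., 2024), which chooses convex aggregation weights to match a target label distribution. Its one-step update is proved unbiased when class-conditional distributions agree across clients and the target lies in the convex hull of their label distributions. We require neither condition and prove optimality among all algorithms. Kuruzov et al. (2026) also design bias-cancelling weights, with a minimax bound obtained from a Gaussian location model. We know of no earlier characterization of the floor under the assumptions of (1).

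Our descent argument follows the biased-SGD analysis of Ajalloeian and Stich (2020), with separate local and server steps as in Karimireddy et al. (2020). The duality between optimal linear weights and an unobservable worst case comes from optimal recovery (Smolyak, 1965; Donoho, 1994) and also underlies minimax balancing weights (Hirshberg and Wager, 2021). Allouah et al. (2023) prove a breakdown threshold under similar gradient dissimilarity for Byzantine clients. The vanishing part of our lower bound uses Arjevani et al. (2023).

## 3. Methodology

We first define the floor of a weight vector, then discuss the label information needed to optimize it, and finally give a sampler. The constants $\delta\ge1$, $\gamma\ge0$ and $\kappa_{n,b}\ge0$ are those of Section 4, and $\kappa=\max\kappa_{n,b}$. Proofs are in the appendices.

### 3.1 An Error-Floor Measure

Let $\mathcal V=\{v\in\mathbb R^N:\sum_nv_n=1\}$, with negative entries allowed. Define the **class imbalance** and the **within-class distortion** of $v$ by

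$$\chi(v)=\Big(B\sum_b\Big(\sum_nv_n\alpha_{n,b}-\frac1B\Big)^2\Big)^{1/2},\qquad T(v)=\sum_b\min_{s\in\mathbb R}\sum_n\kappa_{n,b}\,\alpha_{n,b}\,|v_n-sq_n| .$$

For the size-proportional weights of a cohort, $\chi^2=B\cdot\mathrm{QCID}$. The distortion vanishes when all samples of the same class receive equal weight.

For numbers $\chi,T\ge0$, let

$$\psi_{\chi,T}(t)=\chi\sqrt{(\delta-1)t^2+\gamma^2}+T,\qquad \phi(\chi,T)=\sup\{t\ge0:t\le\psi_{\chi,T}(t)\}.$$

Put $\rho=\chi\sqrt{\delta-1}$. The function $\psi_{\chi,T}$ is $\rho$-Lipschitz and at least $\rho t$. Hence $\phi=\infty$ if $\rho\ge1$. If $\rho<1$, then $t-\psi_{\chi,T}(t)$ is strictly increasing, and $\phi$ is its unique zero:

$$\phi(\chi,T)=\frac{T+\sqrt{\rho^2T^2+(1-\rho^2)\chi^2\gamma^2}}{1-\rho^2}.\tag{2}$$

In both cases $t\le\psi_{\chi,T}(t)$ if and only if $t\le\phi(\chi,T)$, and $\phi$ is nondecreasing in each argument. Write $\psi_v=\psi_{\chi(v),T(v)}$ and define

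$$\boxed{\ \Phi(v)=\phi(\chi(v),T(v)),\qquad\Phi_*=\inf_{v\in\mathcal V}\Phi(v).\ }$$

For $\delta=1$ this reduces to $\Phi_*=\inf_v[\gamma\chi(v)+T(v)]$. In general, $\Phi_*<t$ exactly when $\inf_v\psi_v(t)<t$. The latter is a second-order cone program with $O(NB)$ variables, so bisection on $t$ gives near-optimal weights. This is done once, before training.

### 3.2 Deriving the Weights from Gram Matrices

To limit disclosure, Fed-CBS uses only the sizes $q$ and the Gram matrix $S_{nn'}=\sum_bc_{n,b}c_{n',b}$. We also consider the class-normalized matrix $\hat S_{nn'}=\sum_bc_{n,b}c_{n',b}/C_b$.

**Theorem 3.1.** *Suppose all $\kappa_{n,b}=\kappa$. For $v\in\mathcal V$, put $u_n=v_n/q_n$ and*

$$T_0(v)=\kappa\min_s\|v-sq\|_1,\qquad\hat T(v)=\kappa\sum_{n,n'}\hat S_{nn'}|u_n-u_{n'}|.$$

*Then $\chi(v)^2=Bu^\top Su-1$, $T\le T_0$, and $T\le\hat T\le2T$. Consequently,*

$$\Phi(v)\le\phi(\chi(v),\hat T(v))\le2\Phi(v).$$

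With $(q,S,\hat S)$, minimizing $\phi(\chi,\hat T)$ therefore gives a squared floor within a factor $4$ of $\Phi_*^2$.

With $(q,S)$ alone, one can minimize $\phi(\chi,T_0)$. This is optimal when $\kappa=0$ or the global dataset is balanced. Its floor is never worse than the Fed-CBS bound of Corollary 4.6, because $T_0\le\kappa$ on probability vectors.

Both matrices are invariant under relabeling the classes. We claim no formal privacy guarantee for either.

### 3.3 A Signed Client Sampling Mechanism

Fix $v\in\mathcal V$, a cohort size $M\le N$, and $W=\|v\|_1$.

**Algorithm 1.** In round $k=0,\dots,K-1$:

1. Draw $I_1,\dots,I_M$ independently with $\Pr(I_i=n)=|v_n|/W$. Set $a=\frac WM\sum_i\operatorname{sign}(v_{I_i})e_{I_i}$.
2. Each drawn client starts at $w_{n,0}=w^{(k)}$ and takes $\tau$ steps $w_{n,i+1}=w_{n,i}-\eta_\ell g_n(w_{n,i})$. It returns $d_n=\frac1\tau\sum_{i<\tau}g_n(w_{n,i})$.
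3. Set $w^{(k+1)}=w^{(k)}-\eta\sum_na_nd_n$.

Our analysis permits other samplers in step 1. Let $\mathbb E_k$ denote expectation given the history before round $k$. A sampler has **parameters** $(\bar\chi,\bar T,W,\nu)$ if, in every round, $v^{(k)}=\mathbb E_ka$ lies in $\mathcal V$ and

$$\chi(v^{(k)})\le\bar\chi,\qquad T(v^{(k)})\le\bar T,\qquad\|a\|_1\le W,\qquad\mathbb E_k\|a\|_2^2\le\nu,$$

$$\mathbb E_k\Big\|\sum_n(a_n-v^{(k)}_n)z_n\Big\|^2\le\nu\max_n\|z_n\|^2\quad\text{for all fixed vectors }z_n .$$

Note that $W\ge1$ and that $\nu=W^2$ is always valid. By independence of the draws, Algorithm 1 has parameters $\chi(v)$, $T(v)$, $\|v\|_1$ and

$$\nu(v)=\|v\|_2^2+\|v\|_1^2/M.$$

*Remark.* Suppose client $n$ is available with known probability $\pi_n>0$, independently of the history and the draws. Replacing $a_n$ by $a_n\mathbf 1\{n\text{ available}\}/\pi_n$ changes only $W$ and $\nu$, so the floor is unaffected.

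## 4. Convergence Analysis

We use the four assumptions of Zhang et al. Each holds at every $w$.

**Assumption 4.1 (Smoothness).** The gradient of $\tilde F$ is $\tilde L$-Lipschitz, and that of each $F_{n,b}$ is $L$-Lipschitz.

**Assumption 4.2 (Stochastic gradients).** Each call $g_n(w)$ uses fresh independent randomness and has mean $\nabla F_n(w)$ and variance at most $\sigma^2$.

**Assumption 4.3 (Between-class dissimilarity).** $\frac1B\sum_b\|\nabla\tilde F_b\|^2\le\delta\|\nabla\tilde F\|^2+\gamma^2$.

**Assumption 4.4 (Within-class similarity).** $\|\nabla F_{n,b}-\nabla\tilde F_b\|\le\kappa_{n,b}$.

Let $\Delta>0$ bound $\tilde F(w^{(0)})-\inf\tilde F$.

**Theorem 4.5 (Convergence).** *Let Assumptions 4.1–4.4 hold. Consider a sampler with parameters $(\bar\chi,\bar T,W,\nu)$ such that $V=1-\bar\chi\sqrt{\delta-1}>0$. Put*

$$\Phi=\phi(\bar\chi,\bar T),\qquad\Sigma^2=\frac{\sigma^2}\tau+2B(\delta\Phi^2+\gamma^2)+2\kappa^2,\qquad\epsilon=2\eta\tilde L\nu+4\eta_\ell\tau LW .$$

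*If $\eta\tilde L\le1$ and $\epsilon\le V/(4B\delta)$, then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\tilde F(w^{(k)})\|^2\le\Phi^2+\frac1V\Big(\frac{4\Delta}{\eta K}+2\epsilon\Sigma^2\Big).\tag{3}$$

*With the step sizes (8), the right side is at most*

$$\Phi^2+\frac{12\Sigma}V\sqrt{\frac{\nu\tilde L\Delta}K}+\frac{4\tilde L\Delta}{VK}\Big(1+\frac{16B\delta\nu}V\Big).\tag{4}$$

The floor depends only on the mean weights. Their fluctuations enter only the vanishing terms.

**Corollary 4.6 (Fed-CBS).** *Consider any cohort sampler with size-proportional aggregation and $\mathbb E_k[\mathrm{QCID}]\le Q$ in every round. If $(\delta-1)BQ<1$, then step sizes proportional to $K^{-1/2}$ give the bound $\phi(\sqrt{BQ},\kappa)^2+O(K^{-1/2})$. If $(\delta-1)BQ<1/2$, then*

$$\phi(\sqrt{BQ},\kappa)^2\le\frac{\kappa^2+B\gamma^2Q}{1/2-(\delta-1)BQ}.$$

We now turn to optimality. Fix the label profile and the constants $\delta,\gamma,\kappa_{n,b},\sigma,\tilde L,\Delta$. An *algorithm* knows all of these and may use randomness and unlimited memory. In each of $K$ rounds, it obtains at most $\tau$ stochastic gradients from each of at most $M$ clients, at adaptively chosen points. It then outputs any point $\hat w$. Define

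$$\mathcal R_K=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla\tilde F(\hat w)\|^2,$$

where instances satisfy the assumptions above, in any dimension and with any finite $L$.

**Theorem 4.7 (Exact minimax floor).** *The following hold for every label profile and all $M$ and $\tau$.*

*(a) For every $K$, $\mathcal R_K\ge\min\{\Phi_*^2,2\tilde L\Delta\}$, and*

$$\lim_{K\to\infty}\mathcal R_K=\min\{\Phi_*^2,\ 2\tilde L\Delta\}.$$

*(b) If $\Phi_*^2\le\tilde L\Delta$, then for a universal constant $c>0$,*

$$\mathcal R_K\ge\Phi_*^2+c\min\Big\{\tilde L\Delta,\ \sigma\sqrt{\frac{\tilde L\Delta}{M\tau K}}\Big\}.$$

*(c) For every $v\in\mathcal V$ with $V=1-\chi(v)\sqrt{\delta-1}>0$ and every $K\ge2\lceil N/M\rceil$,*

$$\mathcal R_K\le\Phi(v)^2+\frac1V\Big(6\sigma\sqrt{\frac{\nu(v)\tilde L\Delta}{\tau K}}+\frac{16N\tilde L\Delta}{MK}\Big).$$

*If $\gamma>0$ and $\Phi_*<\infty$, some $v^*$ attains $\Phi(v^*)=\Phi_*$.*

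**The threshold.** Let $\chi_*=\min_v\chi(v)$. This is $\sqrt B$ times the distance from the uniform distribution to the *affine* hull of the $\alpha_n$. Then $\Phi_*$ is finite exactly when $(\delta-1)\chi_*^2<1$. At or beyond this threshold, no algorithm improves on the guarantee $2\tilde L\Delta$ obtained by returning $w^{(0)}$.

**The rate.** Suppose $\gamma,\sigma>0$ and $\Phi_*^2\le\tilde L\Delta$. Since $M\nu(v)\le2N\|v\|_2^2$, parts (b) and (c) give, for large $K$,

$$\mathcal R_K=\Phi_*^2+\Theta\Big(\sigma\sqrt{\frac{\tilde L\Delta}{M\tau K}}\Big).$$

The two implied constants differ by a factor $O(\sqrt N\|v^*\|_2/V)$, which is independent of $K,M,\tau,\sigma,\tilde L$ and $\Delta$.

The last theorem shows that the factor $4$ of Section 3.2 requires information beyond $S$.

**Theorem 4.8 (Limit of the Gram matrix).** *For every even $B\ge6$, there are two three-client profiles with the same $(q,S)$, and common assumption constants with $\kappa>0$, such that:*

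- *both profiles have $\Phi_*^2\le4\kappa^2/B$;*
- *every algorithm whose only label information is $(q,S)$ has $\mathbb E\|\nabla\tilde F(\hat w)\|^2\ge\kappa^2/64$ on an instance with one of these profiles, even if it knows every $F_n$ exactly.*

## 5. Examples

### 5.1 Class-Balanced Global Datasets

If all $C_b$ are equal, then $v=q/\|q\|_1$ has $\chi=T=0$. Thus $\Phi_*=0$ for all $\delta,\gamma,\kappa$, and we recover the familiar convergence of unbiased FedAvg. The whole floor in (1) is avoidable in this setting.

### 5.2 Class-Imbalanced Global Datasets

**One class per client.** If client $n$ holds only class $b(n)$, then $v_n=q_n/(BC_{b(n)})$ gives $\chi=T=0$. Algorithm 1 has no floor, even for $M=1$. In contrast, every cohort has $B\cdot\mathrm{QCID}\ge B/M-1$, so the hypothesis of (1) fails whenever $M\le3B/4$.

**Pure label skew.** If $\kappa=0$ and $(\delta-1)\chi_*^2<1$, then

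$$\Phi_*^2=\frac{\gamma^2\chi_*^2}{1-(\delta-1)\chi_*^2}.$$

**Both kinds of heterogeneity.** Take two equally large clients, two classes, $\delta=1$ and all $\kappa_{n,b}=\kappa$. Let the first class have local proportions $p_1<p_2$, and put $D=p_2-p_1$. For $v=(\frac{1+s}2,\frac{1-s}2)$, we have $\chi=|p_1+p_2-1-sD|$ and $T=\kappa(1-D)|s|$. Minimizing $\gamma\chi+T$ gives

$$\Phi_*=|p_1+p_2-1|\,\min\Big\{\gamma,\ \kappa\frac{1-D}D\Big\}.$$

When the pooled data are imbalanced and $\gamma>0$, rebalancing lowers the floor exactly when $D>\kappa/(\kappa+\gamma)$.

## 6. Conclusion

Under the assumptions of Fed-CBS, the unavoidable error is determined by class imbalance and within-class distortion together, and signed sampling achieves it.

Two limitations remain. First, the profile-dependent constant in the vanishing term is not determined. Large signed weights amplify noise, so at a finite horizon one should minimize the whole of (4). Second, the lower bounds concern gradients of the local losses $F_n$, as in Assumption 4.2. If clients instead supply separate gradients for each class, they act as single-class clients and the floor is zero by Section 5.2.

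## Appendix A. Label Information

### A.1 Proof of Theorem 3.1

The vector $p=\sum_nv_n\alpha_n$ has entries $p_b=\sum_nu_nc_{n,b}$, which sum to one. Hence $\chi^2=B\|p\|^2-1=Bu^\top Su-1$. Using the same $s$ for every class in the definition of $T$ gives $T\le T_0$.

For each $b$, let $X_b,X_b'$ be independent copies of $u_I$, where $\Pr(I=n)=c_{n,b}/C_b$. Then

$$T=\kappa\sum_bC_b\min_s\mathbb E|X_b-s|,\qquad\hat T=\kappa\sum_bC_b\,\mathbb E|X_b-X_b'|.$$

Conditioning on $X_b'$ gives $T\le\hat T$. The triangle inequality through a minimizing $s$ gives $\hat T\le2T$. Finally, $\phi$ is monotone, and (2) shows that $\phi(\chi,2T)\le2\phi(\chi,T)$. ∎

### A.2 Proof of Theorem 4.8

Write $B=2m$ with $m\ge3$. Take $\delta=1$, $\kappa_{n,b}=\kappa=4$, $\gamma=4/\sqrt B$, $\sigma=0$, $\tilde L=L=\Delta=1$ and $w^{(0)}=0$.

Divide the classes into a class $0$, a block I of $m$ classes, and a block II of $m-1$ classes. On $\mathbb R$, let $F_{n,b}(w)=\frac12w^2+y_{n,b}w$. The table lists the pairs $(c_{n,b},y_{n,b})$.

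| Client | Class 0 | Each class in I | Each class in II |
|---|---|---|---|
| 1 | no data | $(1,\,1)$ | no data |
| 2 | $(1,\,-1)$ | no data | $(1,\,-1)$ |
| 3 | $(m,\,3)$ | $(1,\,-3)$ | no data |

Where a client has no data, set $F_{n,b}=\tilde F_b$.

The linear coefficient of $\tilde F_b$ is $-1$ on both blocks and $-1+4m/(m+1)$ on class $0$. Within-class deviations are at most $4$, and the variance of these coefficients across classes is at most $16/B$. So Assumptions 4.1–4.4 hold. The linear coefficients of $F_1,F_2,F_3$ are $1,-1,0$, and

$$\nabla\tilde F(w)=w-\mu,\qquad\mu=\frac{m-1}{m+1}\in[\tfrac12,1).$$

In particular, the initial gap is $\mu^2/2\le\Delta$.

Here $q=(m,m,2m)$, $S_{11}=S_{22}=S_{13}=S_{23}=m$, and $S_{12}=0$. Exchanging clients 1 and 2 therefore preserves $(q,S)$. Form a second instance by making this exchange and negating every $y_{n,b}$. It has the same $F_1,F_2,F_3$, but $\nabla\tilde F(w)=w+\mu$.

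The algorithm's output has the same law in both instances, so its average error is $\mathbb E\hat w^2+\mu^2\ge1/4=\kappa^2/64$.

In the first profile, $\chi(e_2)=1$ and $T(e_2)\le\kappa/m$, by taking $s=1/m$ on block II and $s=0$ elsewhere. Hence $\Phi_*\le\kappa/\sqrt B+2\kappa/B\le2\kappa/\sqrt B$. The second profile is symmetric. ∎

## Appendix B. Proofs of the Convergence Results

### B.1 The Bias of a Weight Vector

**Lemma B.1.** *For every $v\in\mathcal V$ and every $w$,*

$$\Big\|\sum_nv_n\nabla F_n(w)-\nabla\tilde F(w)\Big\|\le\psi_v(\|\nabla\tilde F(w)\|).$$

*Proof.* Let $p=\sum_nv_n\alpha_n$. We have $\sum_b(p_b-1/B)=0$ and $\sum_nc_{n,b}(\nabla F_{n,b}-\nabla\tilde F_b)=0$. Therefore, for any numbers $s_b$,

$$\sum_nv_n\nabla F_n-\nabla\tilde F=\sum_b\Big(p_b-\frac1B\Big)(\nabla\tilde F_b-\nabla\tilde F)+\sum_{b,n}\alpha_{n,b}(v_n-s_bq_n)(\nabla F_{n,b}-\nabla\tilde F_b).$$

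Assumption 4.3 is equivalent to $\frac1B\sum_b\|\nabla\tilde F_b-\nabla\tilde F\|^2\le(\delta-1)\|\nabla\tilde F\|^2+\gamma^2$. Apply Cauchy–Schwarz to the first sum. Apply Assumption 4.4 to the second and minimize over each $s_b$. ∎

### B.2 Proof of Theorem 4.5

Write $\psi=\psi_{\bar\chi,\bar T}$, $\nabla_k=\nabla\tilde F(w^{(k)})$ and $\|Z\|_{(k)}=(\mathbb E_k\|Z\|^2)^{1/2}$. For the analysis, let every client perform its local steps. Given the history, these runs are independent of one another and of $a$. All second moments below are finite, by induction using Assumptions 4.1 and 4.2.

**Step 1: local drift.** Assumptions 4.3 and 4.4 give $\|\nabla F_n(w^{(k)})\|\le\sqrt{B(\delta\|\nabla_k\|^2+\gamma^2)}+\kappa$. Hence

$$\|\nabla F_n(w^{(k)})\|^2+\frac{\sigma^2}\tau\le Y_k:=2B(\delta\|\nabla_k\|^2+\gamma^2)+2\kappa^2+\frac{\sigma^2}\tau .$$

Put $\theta=\eta_\ell\tau L$ and $\zeta=2\theta W$. Since $\epsilon\le1/8$ and $W\ge1$, we have $\theta\le1/32$ and $\zeta\le1/16$.

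Let $D_n=\max_{i<\tau}\|w_{n,i}-w^{(k)}\|_{(k)}$. The gradient noises are martingale differences, so unrolling the local steps gives

$$D_n\le\eta_\ell\tau\big(\|\nabla F_n(w^{(k)})\|+LD_n+\sigma/\sqrt\tau\big).$$

Thus $LD_n\le\frac\theta{1-\theta}\sqrt{2Y_k}\le2\theta\sqrt{Y_k}$.

**Step 2: mean and variance of the update.** Decompose $d_n=\nabla F_n(w^{(k)})+\xi_n+r_n$, where $\xi_n$ is the average of the $\tau$ noises. Then $\mathbb E_k\xi_n=0$, $\|\xi_n\|_{(k)}^2\le\sigma^2/\tau$, and $\|r_n\|_{(k)}\le LD_n$.

Write $U=\sum_na_nd_n=U_0+U_1$ with $U_1=\sum_na_nr_n$. Conditioning on $a$ and applying Minkowski's inequality gives $\|U_1\|_{(k)}\le\zeta\sqrt{Y_k}$. The term $U_0$ has conditional mean $\sum_nv_n^{(k)}\nabla F_n(w^{(k)})$ and conditional variance at most

$$\nu\max_n\|\nabla F_n(w^{(k)})\|^2+\nu\sigma^2/\tau\le\nu Y_k.$$

Together with Lemma B.1, this yields

$$\|\mathbb E_kU-\nabla_k\|\le\psi(\|\nabla_k\|)+\zeta\sqrt{Y_k},\qquad\mathbb E_k\|U-\mathbb E_kU\|^2\le2(\nu+\zeta^2)Y_k .$$

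**Step 3: descent.** Smoothness, the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, and $\eta\tilde L\le1$ give

$$\mathbb E_k\tilde F(w^{(k+1)})\le\tilde F(w^{(k)})-\frac\eta2\|\nabla_k\|^2+\frac\eta2\|\mathbb E_kU-\nabla_k\|^2+\frac{\eta^2\tilde L}2\mathbb E_k\|U-\mathbb E_kU\|^2.\tag{5}$$

Set

$$G^2=\frac1K\sum_{k<K}\mathbb E\|\nabla_k\|^2,\qquad Y=\frac1K\sum_{k<K}\mathbb EY_k=\Sigma^2+2B\delta(G^2-\Phi^2).$$

Take root mean squares over both the randomness and a uniform index $k$. By Minkowski's inequality, that of $\psi(\|\nabla_k\|)+\zeta\sqrt{Y_k}$ is at most $\psi(G)+\zeta\sqrt Y$. Summing (5) therefore gives

$$G^2\le\frac{2\Delta}{\eta K}+\big(\psi(G)+\zeta\sqrt Y\big)^2+2\eta\tilde L(\nu+\zeta^2)Y.\tag{6}$$

**Step 4: solving for $G$.** We may assume $G>\Phi$. Since $\psi(\Phi)=\Phi$ and $\psi$ is $(1-V)$-Lipschitz, we have $\psi(G)\le V\Phi+(1-V)G\le G$. Convexity of the square gives

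$$G^2-\psi(G)^2\ge V(G^2-\Phi^2).\tag{7}$$

Also $Y\ge2B\delta G^2\ge4G^2$, so $2\psi(G)\zeta\sqrt Y\le\zeta Y$. Substituting in (6),

$$V(G^2-\Phi^2)\le\frac{2\Delta}{\eta K}+(\zeta+3\zeta^2+2\eta\tilde L\nu)Y\le\frac{2\Delta}{\eta K}+\epsilon Y .$$

By hypothesis, $\epsilon Y\le\epsilon\Sigma^2+\frac V2(G^2-\Phi^2)$. Rearranging proves (3).

For (4), choose

$$\frac1\eta=\max\Big\{\tilde L,\ \frac{16B\delta\nu\tilde L}V,\ \Sigma\sqrt{\frac{2\nu\tilde LK}\Delta}\Big\},\qquad0\le\eta_\ell\le\frac{\eta\tilde L\nu}{2\tau LW}.\tag{8}$$

Then $\epsilon\le4\eta\tilde L\nu\le V/(4B\delta)$ and $2\epsilon\Sigma^2\le4\sqrt2\,\Sigma\sqrt{\nu\tilde L\Delta/K}$. In (3), bound the maximum defining $1/\eta$ by the sum of its three entries, and use $8\sqrt2\le12$. ∎

### B.3 Proof of Corollary 4.6

The cohort weights $a$ form a probability vector, so $W=\nu=1$ is valid. Jensen's inequality gives $\chi(\mathbb E_ka)^2\le BQ$, and taking $s=0$ gives $T(\mathbb E_ka)\le\kappa$. The step-size conditions hold for large $K$, so (3) applies.

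For the last claim, $\Phi=\psi(\Phi)$ implies $\Phi^2\le2BQ((\delta-1)\Phi^2+\gamma^2)+2\kappa^2$. Rearrange. ∎

### B.4 A Gradient Pattern That No Client Can Observe

**Lemma B.2.** *For every finite $t\in[0,\Phi_*]$, there are real numbers $x_b$ and $z_{n,b}$ with*

$$\sum_bx_b=0,\qquad\frac1B\sum_bx_b^2\le(\delta-1)t^2+\gamma^2,\qquad|z_{n,b}|\le\kappa_{n,b},\qquad\sum_nc_{n,b}z_{n,b}=0,\tag{9}$$

*such that $y_{n,b}=t+x_b+z_{n,b}$ satisfies $\sum_b\alpha_{n,b}y_{n,b}=0$ for every $n$.*

*Proof.* Let $\mathcal C\subset\mathbb R^N$ be the set of vectors $\big(\sum_b\alpha_{n,b}(x_b+z_{n,b})\big)_n$ with $(x,z)$ satisfying (9). It is compact, convex and symmetric about zero.

We compute its support function at $v\in\mathcal V$. Put $p=\sum_nv_n\alpha_n$. The vector $(p_b-1/B)_b$ has zero sum, so the equality case of Cauchy–Schwarz gives

$$\max_x\sum_bp_bx_b=\chi(v)\sqrt{(\delta-1)t^2+\gamma^2}.$$

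For each $b$, linear programming duality gives

$$\max_z\sum_nv_n\alpha_{n,b}z_{n,b}=\min_s\sum_n\kappa_{n,b}|v_n\alpha_{n,b}-sc_{n,b}|.$$

Hence $\max_{\omega\in\mathcal C}\langle v,\omega\rangle=\psi_v(t)$.

Suppose $t\mathbf 1\notin\mathcal C$. Strict separation gives $v\in\mathbb R^N$ with $t\sum_nv_n>\max_{\omega\in\mathcal C}\langle v,\omega\rangle\ge0$. Then $\sum_nv_n>0$, and we may rescale so that $v\in\mathcal V$. This gives $t>\psi_v(t)$, so $\Phi(v)<t\le\Phi_*$, a contradiction.

Thus $t\mathbf 1\in\mathcal C$. By symmetry $-t\mathbf 1\in\mathcal C$, which is the claim. ∎

### B.5 Proof of Theorem 4.7

**The hard instances.** Translate so that $w^{(0)}=0$. Let $t=\min\{\Phi_*,\sqrt{2\tilde L\Delta}\}$ and take $x,z,y$ from Lemma B.2. We assume $t>0$. If $t=0$, omit all terms involving $h_j$ below.

Put $r=t/\tilde L$. For $j\le d$, define on $\mathbb R^d$

$$h_j(w')=H(\|w'-re_j\|),\qquad H(s)=\begin{cases}s^2/(2r),&s\le r,\\ s-r/2,&s>r.\end{cases}$$

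The gradient $\nabla h_j(w')$ is the projection of $w'/r-e_j$ onto the unit ball. It is $1/r$-Lipschitz and has norm at most one. Also $h_j(0)-\inf h_j=r/2$.

Write $w'=rs\omega$ with $s\ge0$ and $\|\omega\|=1$. Then $1-\|\nabla h_j(w')\|^2=(2s\omega_j-s^2)_+\le\omega_j^2$. Consequently,

$$\frac1d\sum_{j=1}^d\|\nabla h_j(w')\|^2\ge1-\frac1d\qquad\text{for every }w'.\tag{10}$$

Let $f$ be an $\tilde L$-smooth function of a separate block of variables $w''$, with $f(0)-\inf f\le\Delta-t^2/(2\tilde L)$. Define

$$F_{n,b}(w',w'')=y_{n,b}\,h_j(w')+f(w'').$$

By Lemma B.2,

$$F_n=f,\qquad\tilde F_b=(t+x_b)h_j+f,\qquad\tilde F=t\,h_j+f.$$

The two blocks are orthogonal, so $\tilde F$ is $\tilde L$-smooth with initial gap at most $\Delta$. Each $F_{n,b}$ is smooth. Assumption 4.4 holds because $|z_{n,b}|\,\|\nabla h_j\|\le\kappa_{n,b}$. Assumption 4.3 holds because

$$\frac1B\sum_b\|\nabla\tilde F_b\|^2\le(\delta t^2+\gamma^2)\|\nabla h_j\|^2+\|\nabla f\|^2\le\delta\|\nabla\tilde F\|^2+\gamma^2 .$$

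Let every client answer with a stochastic gradient of $f$, and draw $j$ uniformly. The algorithm's output is independent of $j$, so (10) gives

$$\mathbb E\|\nabla\tilde F(\hat w)\|^2\ge(1-1/d)\,t^2+\mathbb E\|\nabla f(\hat w'')\|^2.\tag{11}$$

**Lower bound in (a).** Take $f=0$ in (11) and let $d\to\infty$.

**Proof of (b).** The case $\sigma=0$ follows from (a). Otherwise we use Theorem 3 of Arjevani et al. (2023), in the following form.

> There are universal $c_1,c_2>0$ with this property. For $\tilde L,\Delta',\sigma>0$ and $0<\varepsilon\le c_1\sqrt{\tilde L\Delta'}$, there is a distribution over $\tilde L$-smooth functions $f$ with $f(0)-\inf f\le\Delta'$, equipped with unbiased gradient oracles of variance at most $\sigma^2$, on which every randomized algorithm needs at least $c_2\tilde L\Delta'\sigma^2\varepsilon^{-4}$ queries to reach $\mathbb E\|\nabla f\|\le\varepsilon$.

Here $t=\Phi_*$ and $t^2/(2\tilde L)\le\Delta/2$, so we may take $\Delta'=\Delta/2$. A federated algorithm on our instances is an algorithm for $f$ with at most $M\tau K+1$ queries, counting its output. Choose

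$$\varepsilon^2=c\min\Big\{\tilde L\Delta,\ \sigma\sqrt{\tilde L\Delta/(M\tau K)}\Big\}$$

with $c$ a sufficiently small universal constant. Then $\mathbb E\|\nabla f(\hat w'')\|^2\ge\varepsilon^2$. Insert this in (11) and let $d\to\infty$.

**Proof of (c).** We remove client-sampling variance by holding the model fixed for $2P$ rounds, where $P=\lceil N/M\rceil$. During these rounds, client $n$ is visited

$$m_n=\big\lceil P\min\{1,M|v_n|/\|v\|_1\}\big\rceil$$

times. We have $m_n\le P$ and $\sum_nm_n\le PM+N\le2PM$. List the visits client by client and assign the $i$-th to round $i\bmod2P$. Each round then has at most $M$ visits, all to distinct clients.

At each visit, the client computes $\tau$ stochastic gradients at the current model. Let $\bar g_n$ be its average over all visits, and update by $-\eta U$ with $U=\sum_{v_n\ne0}v_n\bar g_n$. This has mean $\sum_nv_n\nabla F_n$ and variance at most

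$$\sum_{v_n\ne0}\frac{v_n^2\sigma^2}{\tau m_n}\le\frac{\sigma^2}{\tau P}\sum_{v_n\ne0}v_n^2\Big(1+\frac{\|v\|_1}{M|v_n|}\Big)=\frac{\nu(v)\sigma^2}{\tau P}.$$

Perform $J=\lfloor K/(2P)\rfloor\ge K/(4P)$ updates, and output one of the $J$ queried models uniformly at random. Let $G^2$ be its expected squared gradient norm. If $G\le\Phi(v)$, there is nothing to prove. Otherwise Lemma B.1, (5) and (7) give, for $\eta\le1/\tilde L$,

$$V\big(G^2-\Phi(v)^2\big)\le\frac{2\Delta}{\eta J}+\frac{\eta\tilde L\nu(v)\sigma^2}{\tau P}.$$

Choose $1/\eta=\max\{\tilde L,\ \sigma\sqrt{\tilde L\nu(v)J/(2\Delta\tau P)}\}$. Since $P\le2N/M$, the right side is at most

$$\frac{2\tilde L\Delta}J+2\sigma\sqrt{\frac{2\nu(v)\tilde L\Delta}{\tau PJ}}\le\frac{16N\tilde L\Delta}{MK}+6\sigma\sqrt{\frac{\nu(v)\tilde L\Delta}{\tau K}}.$$

**Attainment.** Let $\gamma>0$ and $t_0=\Phi_*+1<\infty$. Along a minimizing sequence, eventually $\psi_v(t_0)\le t_0$. Thus $T(v)\le t_0$ and $\chi(v)\le t_0/\sqrt{(\delta-1)t_0^2+\gamma^2}$. In particular, $\rho$ stays bounded away from one.

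The seminorm $\|\sum_nv_n\alpha_n\|+T(v)$ on $\mathbb R^N$ is bounded along the sequence. Subtracting an element of its kernel changes none of $\sum_nv_n$, $\chi(v)$ and $T(v)$. We may therefore take the sequence bounded. By continuity of (2), any limit point attains $\Phi_*$.

**Limit in (a).** Part (c) gives $\limsup_K\mathcal R_K\le\Phi_*^2$. Returning $w^{(0)}$ gives $\mathcal R_K\le2\tilde L\Delta$, by smoothness. Together these match the lower bound. ∎

*Remarks.* The floor lower bound also applies to the best of $K$ iterates, the criterion in (1). Summing the deficits in (10) over the iterates replaces $1-1/d$ by $1-K/d$, which still tends to one.

A prescribed value of $L$ does not lower a finite floor once $\Delta$ is large enough. Take $f=0$, $t=\Phi_*$ and $r=\max\{t/\tilde L,\max_{n,b}|y_{n,b}|/L\}$. The construction is then admissible whenever $\Delta\ge tr/2$.
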